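\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\Env}{\mathit{Env}}
\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\fr}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rk}

\title{Characterizing the Clock Constraints That Admit Decidable Synthesis in Finite-Domain Situation Calculus Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-domain situation calculus theories admit decidable reasoning about continuous time when clocks are only compared with constants, because clock regions form a finite time-abstract bisimulation.
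We ask which other constraints on clocks can be allowed.
Fix any finite set $\Gamma$ of relations on the nonnegative reals, with no assumption of definability, continuity or boundedness, and consider all such theories that use $\Gamma$ and comparisons with rational constants.
We show that synthesis for turn-based reachability games is decidable for this class if and only if each of its theories has a finite time-abstract bisimulation quotient that can be computed from the theory.
The same holds for $\mu$-calculus verification.
If the relations are Boolean combinations of closed sets, as are all quantifier-free constraints over continuous functions, this happens exactly when they are Boolean combinations of rational difference constraints and their periodic versions.
Neither characterization extends to reachability: we construct a compact set of durations for which reachability and Golog program realization are decidable but synthesis is not.
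\end{abstract}

\section{Introduction}

An agent that acts in the physical world must take into account how much time has passed since earlier events.
Sometimes it only needs to meet a deadline.
Often the dependence is less direct, because a liquid cools, a battery drains, or a door opens according to a schedule.
A formalism for continuous time has to choose which of these conditions it can express, and this choice determines whether reasoning can be automated.

For the situation calculus (SC), Hofmann, Schupp and Lakemeyer~\cite{HSL} showed that arithmetic on time makes reachability undecidable even with finitely many objects.
They obtained decidability by allowing only clocks that are reset and compared with constants, so that regionalization gives a finite time-abstract bisimulation.
They proposed synthesis against an environment as a next step.
Their results leave open how much of the restriction is needed, and whether some richer language of clock constraints could be handled by a method other than finite abstraction.

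In this paper, we answer both questions for turn-based synthesis.
We extend clocked theories by rational constants and by a finite set $\Gamma$ of \emph{arbitrary} relations on clock values.
We show that synthesis for the resulting class is decidable exactly when all its theories have finite, computable bisimulation quotients (Theorem~\ref{thm:main}).
A single theory with an infinite quotient suffices to reduce the halting problem to synthesis for the class.
When the relations are Boolean combinations of closed sets, we determine the decidable cases explicitly: the relations must be periodic difference constraints (Theorem~\ref{thm:closed}).
Finally, we show that both statements become false if synthesis is replaced by reachability (Theorem~\ref{thm:reach}).

The relations need not be given by formulas, so the proofs cannot rely on a particular arithmetic operation.
Moreover, a large clock value cannot in general be stored, since it keeps growing while other values are prepared.
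We instead use the number of steps needed to distinguish two states as a timer, and we show that timers simulate counters however long it takes to set them.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:sc} introduces clock predicates.
Section~\ref{sec:synthesis} defines synthesis and gives a general undecidability criterion, from which Section~\ref{sec:clocks} derives the two characterizations.
Section~\ref{sec:golog} treats reachability and program realization, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Pinto and Reiter~\cite{PR,Reiter} represent continuous time in the SC by occurrence times of actions, and Batusov et al.~\cite{BDS} add fluents that evolve between actions.
Games in the SC have been studied by De Giacomo et al.~\cite{DLP}, and synthesis for first-order Golog programs by Hofmann and Cla{\ss}en~\cite{HC}, in both cases without clocks.

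For timed automata, regions decide reachability~\cite{AD} and games~\cite{MPS}.
Choffrut and Goldwurm~\cite{CG} studied periodic clock constraints, and the decidable direction of Theorem~\ref{thm:closed} is a standard region argument of this kind.
Undecidability is known for particular extensions, including sums of clocks~\cite{BD}, already with three clocks~\cite{Three}, irrational constants~\cite{Miller}, stopwatches~\cite{HKPV}, and several kinds of updates~\cite{BDFP}.
These results concern reachability, so they are stronger than ours for the constraints that they treat.
A computable finite bisimulation quotient is well known to be sufficient for $\mu$-calculus verification~\cite{HMR}.
Our contribution is its necessity, for every finite set of clock predicates.
Event-clock automata already show that reachability can be decidable without a finite time-abstract bisimulation~\cite{GRS}, but they use clocks that predict the future.

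The closest results without definability assumptions come from logic.
B\`es~\cite{Bes} showed that weak monadic second-order logic over $(\N,<)$ becomes undecidable when extended by any cardinality relation that it cannot already define.
On classes of finite structures, infinitely many $k$-variable types for some $k$ give an unbounded induction~\cite{DLW}.
Stage comparison~\cite{Mos} then lets fixed-point logic interpret initial segments of arithmetic~\cite{BK}.
We use this idea as well.
However, those logics can revisit any element of the structure, whereas a timed game only moves forward.
We also borrow the storage of a value by resetting a clock once per time unit~\cite{HKPV}, challenges by an opponent~\cite{BBR}, and counting with differences between timers~\cite{AGGJS}.
Our analysis of closed sets follows the pattern of monotonicity and cell decomposition in o-minimal geometry~\cite{vdD,MS}, but it does not assume o-minimality.

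\section{The Situation Calculus}\label{sec:sc}

Situations are histories of actions, built from the initial situation $S_0$ with the function $\mathit{do}$.
Fluents are relations and functions that depend on a situation.
A basic action theory (BAT) contains an initial description, a precondition axiom for each action type, and a successor state axiom (SSA) for each fluent~\cite{Reiter}.
As in~\cite{HSL}, there are finitely many objects, fluent symbols and action types, the initial description is complete, and the reals have their standard interpretation.

\subsection{Basic Action Theories with Clock Predicates}

In a \emph{clocked BAT}~\cite{HSL}, every functional fluent is a real-valued \emph{clock} with initial value $0$.
The action $\wait(t)$ is possible for every $t\ge0$ and adds $t$ to all clocks.
Any other action takes no time and resets those clocks that are selected by a time-independent condition.
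Its precondition and the SSAs of relational fluents refer to time only through comparisons $c\bowtie q$ of a clock with a constant, where ${\bowtie}\in\{<,\le,=,\ge,>\}$.
We allow rational constants, where~\cite{HSL} uses natural numbers.

\begin{definition}
A \emph{clock predicate} is any set $R\subseteq\R_{\ge0}^n$.
Let $\Gamma$ be a finite set of clock predicates.
A \emph{$\Gamma$-clocked BAT} is a clocked BAT in which atoms $R(c_1,\dots,c_n)$, for $R\in\Gamma$ and clock terms $c_i$, may occur wherever comparisons may occur.
\end{definition}

The set $\Gamma$ is fixed and is not part of the input.
The number of clocks is unrestricted.
If some quantities are fixed functions of the times elapsed since finitely many events, then every condition on these quantities is a clock predicate.

\begin{example}\label{ex:coffee}
Consider the coffee robot of~\cite{HSL}, with clocks $x$ and $y$ that are reset at the start and the end of brewing, and a clock $z$ for a door.
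The coffee is strong if $x-y\ge2$ and hot if $20+75e^{-y/10}\ge60$.
A door with a regular schedule is open if $\sin(\pi z)\ge0$.
A door that gradually slows down is open if $\sin(\pi\sqrt z)\ge0$.
\end{example}

\subsection{Time-Abstract Bisimulation}

A \emph{state} of a BAT $\D$ is a pair $(\ell,\nu)$, where $\ell$ assigns truth values to the ground relational fluents and $\nu$ is the vector of clock values.
The transition system $\mathcal S_\D$ labels this state with $\ell$ and has an edge for each possible action.
The edge is labeled with the action, except that the argument of $\wait$ is erased.
The \emph{quotient} of $\D$ is the reachable part of $\mathcal S_\D$ modulo bisimilarity.
The truth of a clock atom can be made observable by using it as the precondition of an extra action.

We often describe a BAT by a finite control graph whose edges carry guards and resets.
Such a graph is axiomatized with one fluent per location and one action per edge.
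The SSAs of relational fluents also apply to $\wait$, though without access to its argument.
Hence each location can be given a successor location for $\wait$.

\section{Synthesis}\label{sec:synthesis}

\begin{definition}
An instance of \emph{synthesis for $\Gamma$} consists of a $\Gamma$-clocked BAT and time-independent, situation-suppressed sentences $\Env$ and $\Goal$.
A play starts in $S_0$.
In each situation, a possible action is chosen by the environment if $\Env$ holds and by the agent otherwise.
The question is whether the agent can force a situation that satisfies $\Goal$.
\emph{Verification for $\Gamma$} asks, given a $\Gamma$-clocked BAT $\D$ and a modal $\mu$-calculus formula, whether the initial state of $\mathcal S_\D$ satisfies the formula.
\end{definition}

We first identify a source of undecidability that does not mention clocks.

\begin{definition}
An \emph{arena} consists of a set $P$ of positions, a nonempty set of initial positions, a target $Z\subseteq P$, nonempty sets $A$ and $B$ of moves, and a function $\delta\colon P\times A\times B\to P$.
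All these sets may be infinite.
Let $Z_0=Z$ and
\[Z_{j+1}=Z\cup\{p\mid \exists a\,\forall b.\ \delta(p,a,b)\in Z_j\}.\]
The \emph{rank} $\rk(p)$ is the least $j\in\N$ with $p\in Z_j$, or $\infty$ if there is none.
The arena is \emph{deep} if the positions reachable from initial positions have arbitrarily large finite ranks.
\end{definition}

A \emph{token game} is a finite control graph with finitely many tokens.
Each token holds a position of an arena, a pending $A$-move and a pending $B$-move.
Each location carries one of four instructions:
\begin{enumerate}
\item A specified player chooses a successor location.
\item The game branches on whether a specified token is in $Z$.
\item A specified player chooses an element of $A$ (or $B$), which becomes the pending $A$-move (or $B$-move) of a specified set of tokens.
\item A \emph{round} is played. A specified, possibly empty, set of tokens is \emph{restarted} at one initial position chosen by the agent. Every other token executes its pending moves.
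\end{enumerate}
The game begins by restarting all tokens, and the agent wins by reaching an accepting location.
Like a clock, a token can neither be paused nor be assigned the position of another token.

\begin{lemma}\label{lem:token}
From a 2-counter machine one can compute a token game such that, over every deep arena, the agent wins if and only if the machine halts.\footnote{All deferred proofs are given in Appendix~\ref{app}.}
\end{lemma}
\begin{proof}[Proof Idea]
A token of rank $n$ is a timer that is due in $n$ rounds, and a counter is the difference of two due dates.
To change a counter, the agent sets a new timer, whose due date the environment may challenge by a race against the old one.
Setting a timer may take much longer than the timer then runs.
But a halting computation sets only finitely many timers, so the agent can start with a sufficiently distant due date.
\end{proof}

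\section{Clock Predicates in the Situation Calculus}\label{sec:clocks}

We apply Lemma~\ref{lem:token} first to the integer parts of clock values and then to their fractional parts.
Each application gives a necessary condition for decidability.
Together, the two conditions yield finite quotients.

\subsection{Periodicity}

For a vector $x=(x_1,\dots,x_n)$ of clock values we put $x_0=0$, and we write $\one_S$ for the indicator vector of $S\subseteq\{1,\dots,n\}$.

\begin{definition}
Let $N,p$ be positive integers.
A set $S\subseteq\{1,\dots,n\}$ is \emph{$N$-separated} at $x$ if $x_i\ge x_j+N$ for all $i\in S$ and $j\in\{0,\dots,n\}\setminus S$.
A predicate $R$ is \emph{$(N,p)$-periodic} if $x\in R\iff x+p\one_S\in R$ whenever $S$ is $N$-separated at $x$.
We call $\Gamma$ \emph{periodic} if each of its members is $(N,p)$-periodic for some $N,p$.
\end{definition}

Comparisons with constants are periodic, and finitely many periodic predicates have a common pair $(N,p)$.

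\begin{lemma}\label{lem:periodic}
If $\Gamma$ is not periodic, then the halting problem reduces to synthesis for $\Gamma$.
\end{lemma}
\begin{proof}[Proof Idea]
For fixed fractional parts, the integer parts form a deterministic automaton that reads one set of resets per time unit.
Either these automata have uniformly bounded size after minimization, or pairs of their states form a deep arena.
\end{proof}

Periodicity allows us to discard large clock values.

\begin{lemma}\label{lem:shrink}
Suppose that all predicates and comparisons in $\D$ are $(N,p)$-periodic and that $S$ is $N$-separated at $\nu$.
Then $(\ell,\nu)$ and $(\ell,\nu+p\one_S)$ are bisimilar.
\end{lemma}
\begin{proof}
The two states satisfy the same atoms.
After equal delays, $S$ is still $N$-separated.
After a reset of the clocks in $Y$, the valuations differ by $p\one_{S\setminus Y}$, and $S\setminus Y$ is $N$-separated.
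\end{proof}

Sort the values $x_0,\dots,x_n$ and replace each gap of length at least $N+p$ by the length in $[N,N+p)$ that is congruent to it modulo $p$.
We denote the resulting vector by $\check x$.
It lies in $[0,n(N+p)]^n$, and by Lemma~\ref{lem:shrink}, $(\ell,\nu)$ is bisimilar to $(\ell,\check\nu)$.

\subsection{Regionalization}

The \emph{phase} of a time point is its class in $\T=\R/\mathbb Z$.
We write $\fr{a}\in[0,1)$ for the representative of $a\in\T$.

\begin{definition}
The \emph{phase structure} $\mathcal M_\Gamma$ has domain $\T$, the ternary relation $\fr{t-a}<\fr{t-b}$, and, for each $n$-ary $R\in\Gamma$ and each $m\in\N^n$, the relation
\[R_m(t,a_1,\dots,a_n)\iff(m_1+\fr{t-a_1},\dots,m_n+\fr{t-a_n})\in R.\]
\end{definition}

Rotations of $\T$ are automorphisms of $\mathcal M_\Gamma$.
Suppose that $\Gamma$ is periodic.
If the sorted list of $0,m_1,\dots,m_n$ has a gap larger than $N+p$, then lowering the entries above that gap by $p$ does not change $R_m$.
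So $\mathcal M_\Gamma$ has only finitely many distinct relations.

The \emph{$k$-pebble arena} has the pairs $(\vec a,\vec b)\in\T^k\times\T^k$ as positions, all of them initial.
A position is in the target if the tuples disagree on an atomic formula of $\mathcal M_\Gamma$.
An $A$-move replaces one entry of one tuple by any phase, and a $B$-move supplies a new value for the same entry of the other tuple.
The rank exceeds $j$ exactly when the tuples satisfy the same $k$-variable formulas of quantifier depth at most $j$~\cite{Imm}.
Write $\vec a\equiv^k\vec b$ if the rank is infinite.

We say that $\Gamma$ has \emph{finite type} if no $k$-pebble arena is deep.
In that case $\equiv^k$ is agreement up to a fixed quantifier depth, so it has finitely many classes.
Moreover, from equivalent tuples, every $A$-move has an answer that leads to equivalent tuples.

\begin{definition}
$\Gamma$ is \emph{admissible} if it is periodic and $\Gamma\cup\Delta$ has finite type for every finite set $\Delta$ of comparisons with rational constants.
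\end{definition}

\begin{lemma}\label{lem:hard}
If $\Gamma$ is not admissible, then the halting problem reduces to synthesis for $\Gamma$.
\end{lemma}

In the remaining case, $\equiv^k$ takes the role that the order of fractional parts has in classical regions.

\begin{lemma}\label{lem:finite}
If $\Gamma$ is admissible, then every $\Gamma$-clocked BAT has a finite quotient.
\end{lemma}

\subsection{Decidability}

\begin{theorem}\label{thm:main}
For every finite set $\Gamma$ of clock predicates, the following are equivalent:
\begin{enumerate}
\item Synthesis for $\Gamma$ is decidable.
\item Verification for $\Gamma$ is decidable.
\item Every $\Gamma$-clocked BAT has a finite quotient, which can be computed from the BAT.
\end{enumerate}
If some $\Gamma$-clocked BAT has an infinite quotient, then the halting problem reduces to synthesis for $\Gamma$.
\end{theorem}
\begin{proof}
The last claim follows from Lemmas~\ref{lem:hard} and~\ref{lem:finite}.
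Bisimulation invariance gives $(3)\Rightarrow(2)$.
For $(2)\Rightarrow(1)$, the winning states are defined by
$\mu X.\,\Goal\vee(\neg\Env\wedge\Diamond X)\vee(\Env\wedge\Box X)$.

Assume (1). By the last claim, all quotients are finite.
Given $\D$, let $\sim_j$ be bisimilarity up to depth $j$.
Each class of $\sim_j$ is described by one of a computable finite list of mutually exclusive modal formulas.
Whether a reachable state satisfies a modal formula is an instance of synthesis: the agent first moves to a state, and the players then play the evaluation game of the formula.
We can therefore list the classes of $\sim_j$ that contain a reachable state.
As the quotient is finite, their number is the same for some $j$ and $j+1$.
Then $\sim_j$ is bisimilarity on the reachable states, and the listed formulas of depth $j+1$ give the states and edges of the quotient.
\end{proof}

\subsection{Continuous Constraints}

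Under a topological assumption, we can list the decidable predicates.
A set is \emph{constructible} if it is a finite Boolean combination of closed sets.
This includes every predicate given by a Boolean combination of inequalities between continuous functions.

\begin{definition}
A \emph{periodic difference constraint} is a predicate defined by a Boolean combination of atoms $u\bowtie q$ and $(u\bmod p)\bowtie q$, where $u$ is $x_i$ or $x_i-x_j$, $q$ is rational, and $p$ is a positive integer.
\end{definition}

\begin{lemma}\label{lem:closed}
If $\Gamma$ is admissible, then every constructible $R\in\Gamma$ is a periodic difference constraint.
\end{lemma}
\begin{proof}[Proof Idea]
Finite type bounds the orbits of all functions that are definable from $R$ on a bounded range.
An irrational endpoint would give a rotation with an infinite orbit.
Infinitely many gaps would give an infinite decreasing sequence of gap lengths.
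A continuous, strictly monotone boundary that is not a line of slope one would give long orbits between itself and its small translates.
An induction on the dimension then confines the boundary to finitely many hyperplanes.
\end{proof}

Two valuations lie in the same \emph{$d$-region} if every difference $x_i-x_j$, including those with $x_0$, compares in the same way with every multiple of $1/d$.
These are the regions of~\cite{AD} with granularity $1/d$ and no maximal constant.

\begin{theorem}\label{thm:closed}
Let $\Gamma$ be a finite set of constructible clock predicates.
Synthesis and verification for $\Gamma$ are decidable if every member of $\Gamma$ is a periodic difference constraint.
Otherwise, the halting problem reduces to both.
\end{theorem}
\begin{proof}
The second claim follows from Lemmas~\ref{lem:hard} and~\ref{lem:closed}.
For the first, given $\D$, compute $N,p,d$ such that its atoms are $(N,p)$-periodic and their constants are multiples of $1/d$.
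The $d$-regions respect all atoms, so they form a time-abstract bisimulation~\cite{AD}.
The map $\nu\mapsto\check\nu$ sends regions to regions, and by Lemma~\ref{lem:shrink}, delays below $N+p$ suffice.
This gives a computable finite system that is bisimilar to $\mathcal S_\D$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{example}
In Example~\ref{ex:coffee}, strong coffee and the regular door can be allowed together.
Allowing the predicate for hot coffee makes synthesis undecidable, as its threshold is irrational.
So does the predicate for the slowing door, although on every bounded range it is an ordinary constraint with integer constants.
\end{example}

\begin{example}
Constructibility cannot be omitted, because synthesis is decidable for the periodic predicate ``$x$ is rational''.
To see this, refine the $d$-regions by recording which differences $x_i-x_j$ are rational.
If a delay puts a clock on a multiple of $1/d$, then the new record is determined by the old one.
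Otherwise, a nondegenerate interval of delays leads to the same region.
Since the cosets of $\Q$ are dense, such a delay can make any one class of clocks with rational differences rational, or none.
So the refined regions form a bisimulation with computable successors, and the preceding proof applies.
\end{example}

\section{Realizing Golog Programs}\label{sec:golog}

\emph{Reachability} is the special case of synthesis in which $\Env$ is false.
\emph{Realization} asks whether a Golog program has a terminating execution.
We consider the programs of~\cite{HSL}, which have no recursion, and we allow their tests to use $\Gamma$.
Only finitely many remaining programs arise from such a program~\cite{CL,HSL}.
Storing the remaining program in the control location reduces realization to reachability for the same $\Gamma$.

These problems can be decidable without finite quotients.
We first consider a predicate whose interpretation is left open.

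\begin{lemma}\label{lem:free}
Let $\D$ be a clocked BAT with integer constants and one additional unary predicate symbol $U$ on clocks.
It is decidable whether $\Goal$ is reachable for some interpretation $U\subseteq(0,1)$.
If it is, then one can compute a finite set $U\subseteq\Q\cap(0,1)$ and a witnessing run with rational delays.
\end{lemma}

\begin{theorem}\label{thm:reach}
There is a compact set $R\subseteq[0,1]$ such that reachability and realization are decidable for $\{R\}$-clocked BATs, while some $\{R\}$-clocked BAT has an infinite quotient and synthesis for $\{R\}$ is undecidable.
\end{theorem}
\begin{proof}
Enumerate the reachability instances $I_0,I_1,\dots$ over the symbol $R$.
We compute rationals $\varepsilon_i>0$ and finite sets $F_i\subseteq\Q\cap[\varepsilon_i,1]$, starting with $\varepsilon_0=1$ and $F_0=\emptyset$.

At stage $i$, choose $d$ such that $\varepsilon_i$, the elements of $F_i$ and the constants of $I_i$ are multiples of $1/d$.
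In $I_i$, replace $R(x)$ by $x=0\vee x\in F_i\vee U(x)$, with $U\subseteq(0,1/d)$ unknown.
After scaling time by $d$, Lemma~\ref{lem:free} decides whether the goal is reachable for some $U$.
If so, take the finite set $U$ and the run that it provides, scaled back.
Otherwise put $U=\emptyset$.
Choose $\varepsilon_{i+1}$ below $1/(2d)$, below all elements of $U$, and below all positive clock values in the run, if there is one.
Put $F_{i+1}=F_i\cup U\cup\{\varepsilon_{i+1}\}$.

Let $R=\{0\}\cup\bigcup_iF_i$.
All points added after stage $i$ lie below $\varepsilon_{i+1}$, so a run found at stage $i$ remains valid.
A negative answer also remains valid, because $R\cap(0,1/d)$ was one of the candidates for $U$.
Thus stage $i$ decides $I_i$.

The set $R$ is infinite and accumulates only at $0$, so it is compact.
Consider a BAT with one action besides $\wait$, which requires $R(x)\wedge y>0$ and resets $y$.
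If $y=0$ and $x$ is the $j$-th largest element of $R$, then the action can be executed $j-1$ more times and no more.
These reachable states are pairwise not bisimilar, so synthesis is undecidable by Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied finite-domain clocked theories with rational constants and an arbitrary finite set of clock predicates.
For every such class, turn-based synthesis and $\mu$-calculus verification are decidable exactly when finite quotients exist and can be computed.
Among constructible predicates, the periodic difference constraints are the only decidable choice.
Reachability and program realization obey neither characterization.

The results concern whole classes of theories, so a restriction on the number of clocks or on the control structure may still give decidability.
It remains open which predicates have decidable reachability.
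Since Lemma~\ref{lem:token} does not refer to clocks, it may also help to treat real-valued fluents with updates other than resets.

\appendix
\section{Proofs}\label{app}

\subsection{Token Games}

A 2-counter machine starts with both counters at zero.
An instruction increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts.
Halting is undecidable~\cite{Minsky}.

\begin{proof}[Proof of Lemma~\ref{lem:token}]
For $p\notin Z$ we have
\begin{equation}\label{eq:rank}
\rk(p)=1+\min_a\sup_b\rk\delta(p,a,b)
\end{equation}
in $\N\cup\{\infty\}$.
After $t$ rounds, a token at $p$ with pending moves $a,b$ has the \emph{due date} $T=t+\rk(p)$ and the \emph{committed due date} $T^+=t+1+\rk\delta(p,a,b)$.

\emph{Races.}
For distinct tokens $u,v$ and $j\in\{-1,0,1\}$, the race for $T_u\le T_v+j$ is a sequence of rounds without restarts.
The agent chooses the $A$-moves of $u$ and the $B$-moves of $v$, and the environment chooses their other moves.
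In each round, the $A$-moves are chosen first.
Let $t_u$ and $t_v$ be the first round numbers, from the present one on, at which the tokens are in $Z$.
The agent wins the whole game if $t_u<\infty$ and $t_u\le t_v+j$, and loses otherwise.
A finite control can check this at round $t_u$ by remembering whether $v$ has reached $Z$ and, up to two, how many rounds ago.

By~\eqref{eq:rank}, the $A$-player of a token with finite $T$ can reach $Z$ by round $T$.
For every integer $t'\le T$, its $B$-player can avoid $Z$ before round $t'$.
Hence, \emph{if at least one of $T_u,T_v$ is finite, the agent wins the race exactly when $T_u\le T_v+j$}.
The same holds with $T^+$ for either token, if its first moves are the pending ones and its present position is not tested.

To \emph{assert} an inequality means that the environment may either start its race or let the play continue.
An equation is asserted as two inequalities.

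\emph{The game.}
A \emph{timer} is a pair of tokens that receive the same restarts and moves outside races.
We use four timers, some of which are \emph{live}.
Before every round outside races, the agent chooses the moves of each live timer and asserts that $T^+$ of its first token equals $T$ of its second token.
To \emph{load} a timer, the agent plays as many rounds as it likes, and in each it restarts that timer or chooses its moves.

First, three timers $z,c_1,c_2$ are loaded together, with the same restarts and moves, and become live.
The fourth timer $e$ is the spare.
Counter $i$ is represented by $T_{c_i}-T_z$.
\begin{itemize}
\item For an increment, the agent loads $e$ and asserts $T_e=T_{c_i}+1$.
\item For the zero branch, it asserts $T_{c_i}=T_z$.
\item For the decrementing branch, it loads $e$ and asserts $T_e=T_{c_i}-1$ and $T_z\le T_e$.
\end{itemize}
The agent chooses the branch.
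After an increment or decrement, $e$ becomes live in the role of $c_i$, and the old $c_i$ becomes the spare.
After the halting instruction, further rounds are played, and a timer ceases to be live once it is in $Z$.
The agent wins when no timer is live.

\emph{Soundness.}
Fix a winning strategy and consider the play in which the environment starts no race.
This play is finite, and the agent can win every race offered along it.
By backward induction, every live timer has a finite due date.
Indeed, a timer ceases to be live either in $Z$ or after an asserted equation with a newly live timer, and before each round its due date is asserted to equal its due date after that round.
Each assertion thus has a finite side, so it is true, and in an equation the other side is finite too.
Hence the play follows the computation of the machine, which therefore halts.

\emph{Completeness.}
By~\eqref{eq:rank}, a position of finite rank $n\ge1$ has a successor of rank $n-1$.
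As the arena is deep, every $n$ is the rank of a reachable position.
Such a position can be loaded in some number $g(n)$ of rounds, and by repeating the restart, in any larger number.
Suppose that the machine halts after $L$ steps, so its counters never exceed $L$.
Put
\[r_0=1,\qquad r_{i+1}=r_i+\max_{v\le L}g(r_i+v).\]
The agent begins with rank $r_L$ and lowers the rank of each live timer by one per round.
It ensures that $z$ has rank at least $r_i$ when $i$ steps remain.
If $i+1$ steps remain and a counter must take the value $v$, the agent loads $e$ for exactly $\rk(z)-r_i\ge g(r_i+v)$ rounds, ending at rank $r_i+v$.
All assertions are true and have finite sides, so the agent wins.
\end{proof}

\subsection{Implementing Token Games with Clocks}

In the following control graphs, a player who waits where no wait is prescribed loses.
A player who has no enabled edge must wait, and so loses as well.

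A \emph{sweep} is a subgame conducted by one player.
It starts with a reference clock $r$ at $0$ and has finitely many \emph{events}, which reset pairwise disjoint sets of clocks.
An event is either \emph{free}, with guard $r>0$, or it has the guard $h=1$ for a clock $h$ in its reset set that is below $1$ at the start.
We call such a clock $h$ a \emph{holder}.
A closing event has the guard $r=1$ and resets $r$.
The conductor alternately waits and executes an event, and must execute each event once, with the closing event last.

A sweep has boundedly many moves, and a completed sweep lasts one time unit.
The conductor can always complete it, with the free events at any times in $(0,1]$.
Afterwards, the clocks in the event of $h$ have the value that $h$ had at the start.
The clocks in a free event have a common value in $[0,1)$ chosen by the conductor.
Clocks that are in no event have increased by one.

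\begin{proof}[Proof of Lemma~\ref{lem:periodic}]
Let $R\in\Gamma$ have arity $n$.
For $\eta\in[0,1)^n$, consider the deterministic automaton with states $\eta+\N^n$ and initial state $\eta$, in which a state is accepting if it lies in $R$.
Its letters are the sets $S\subseteq\{1,\dots,n\}$.
The state $x\cdot S$ has entry $\eta_i$ for $i\in S$ and entry $x_i+1$ otherwise.
The state $\eta+m$ is reached by the word of length $1+\max_i m_i$ in which each $i$ occurs only in the letter that is followed by $m_i$ letters.

Define an arena with positions $(\eta,x,x',f)$, where $x,x'\in\eta+\N^n$ and $f\in\{0,1\}$.
The initial positions are $(\eta,\eta,\eta,0)$, and $B$ is a singleton.
An $A$-move $(S,S',f')$ leads to $(\eta,x\cdot S,x'\cdot S',f')$ if $f=0$, and to $(\eta,x\cdot S,x'\cdot S,1)$ if $f=1$.
A position is in $Z$ if $f=1$ and exactly one of $x,x'$ is in $R$.
Every position with $f=1$ is reachable, since words can be padded on the left with the letter $\{1,\dots,n\}$.
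Its rank is the length of a shortest word that distinguishes $x$ from $x'$.

Token games over this arena are instances of synthesis for $\Gamma$.
A token uses holders $h_i$ for $\eta_i$ and clocks $x_i,x_i'$.
Its flag and pending move are kept in the control.
Instructions other than rounds take no time.
A round is one sweep, conducted by the agent.
For a moving token, the event of $h_i$ also resets $x_i$ and $x_i'$ as its move prescribes.
For each $i$, one free event resets the clocks $h_i,x_i,x_i'$ of all restarted tokens.
So if the arena is deep, Lemma~\ref{lem:token} gives the reduction.

Suppose that it is not deep.
Then there is an $L$, independent of $\eta$, such that any two distinguishable states are distinguished by a word of length at most $L$.
Hence each minimal automaton has at most $H$ states, for some $H$ independent of $\eta$.
The words $\emptyset^H$ and $\emptyset^{H+H!}$ act identically on these states.
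Let a nonempty $S$ be $(H+1)$-separated at $x=\eta+m$, and hence at $m$.
In the above word for $x$, the last letter that meets $S$ is followed by $H$ empty letters, and all indices outside $S$ occur after them.
Inserting $H!$ empty letters there gives a word for $x+H!\,\one_S$.
So $R$ is $(H+1,H!)$-periodic.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
By Lemma~\ref{lem:periodic}, we may assume that $\Gamma$ is periodic and that the $k$-pebble arena of some $\Gamma\cup\Delta$ is deep.
The members of $\Delta$ are available in $\Gamma$-clocked BATs.
By Lemma~\ref{lem:token}, it suffices to implement token games over this arena.

A holder stores the phase of the times at which it is reset.
A token uses $2k$ holders for its position and two for its pending moves, whose finite part is kept in the control.
A sweep can preserve any stored phase, copy it to another holder, or let the conductor choose a new phase.
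Stored phases do not change with time, so an instruction may take several sweeps.
This implements choices, restarts and moves.

To test $Z$, we evaluate finitely many atomic formulas.
In one sweep, the control records the order of the events, and it detects ties by checking whether the previously reset holder is still $0$.
This decides all equalities and all atoms $\fr{t-a}<\fr{t-b}$.
For $R_m(t,a_1,\dots,a_n)$, use auxiliary clocks $x_i$ and $2+\max_i m_i$ sweeps.
Let $\tau$ be the time of the event of $t$ in the last of them.
Reset $x_i$ in the event of $a_i$ at time $\tau-m_i-\fr{t-a_i}$, using the holder of $t$ if $a_i=t$.
The recorded order determines the sweep in which this happens.
Directly after the event of $t$ at time $\tau$, branch on $R(x_1,\dots,x_n)$.
\end{proof}

\subsection{Finite Quotients}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Let $\D$ have $n$ clocks, let $\Delta$ be its set of comparisons, and let $k=n+2$.
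Associate with $\nu$ the tuple $(t,a_1,\dots,a_n,t)\in\T^k$, where $t$ is arbitrary and $a_i=t-\nu_i$.
Its $\equiv^k$-class in $\mathcal M_{\Gamma\cup\Delta}$ does not depend on $t$, because rotations are automorphisms.
Relate $(\ell,\nu)$ and $(\ell,\nu')$ if the valuations have the same integer parts and their tuples are equivalent.
We show that this is a bisimulation.

Given the integer parts, every clock atom of $\D$ is an atomic formula about the tuple.
So related states enable the same actions, with the same resets and the same effect on $\ell$.
A reset of clock $i$ replaces $a_i$ by $t$.
The only answer that preserves equivalence replaces $a_i'$ by $t'$, so the resulting tuples are equivalent.

For a delay $\tau$, replace the last entry by $u=t+\tau$, and let $u'$ be an answer that preserves equivalence.
Put $\tau'=\lfloor\tau\rfloor+\fr{u'-t'}$.
The integer part of $\nu_i+\tau$ is $\lfloor\nu_i\rfloor+\lfloor\tau\rfloor$, plus one exactly when $\fr{u-a_i}<\fr{u-t}$.
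This condition is atomic, so $\nu'+\tau'$ has the same integer parts as $\nu+\tau$.
Replacing the first entries by $u$ and $u'$ preserves equivalence as for a reset, and it yields the tuples of the new valuations.

Every state $(\ell,\nu)$ is bisimilar to $(\ell,\check\nu)$.
The latter states have bounded integer parts, so they meet only finitely many classes of our bisimulation.
\end{proof}

\subsection{Constructible Predicates}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Consider $\R$ with the relations $u-v\bowtie q$ for $q\in\Q$ and the relation $(x_1-w,\dots,x_n-w)\in R$.
Call a bounded set $X\subseteq\R^e$ \emph{definable} if $X=\{x\mid\varphi(0,x)\}$ for a first-order formula $\varphi(o,x)$ without parameters whose quantifiers range over $[o-K,o+K]$, for some $K\in\N$.
A function is definable if its graph is.
A \emph{definable family} consists of the fibers $X_y$ of a definable set.

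Definable sets are closed under first-order constructions with bounded quantifiers, including topological closure.
Translations are automorphisms, so we can also \emph{change the origin}: if $X$ is definable, then so is $\{(o,x)\mid |o|\le K,\ (x_i-o)_i\in X\}$.
In particular, $\{v-u\mid(u,v)\in X\}$ is definable for every definable $X\subseteq\R^2$.

A \emph{box} is a product of nondegenerate compact intervals with rational endpoints.
A \emph{hyperplane} will always have the form $x_i=q$ or $x_i-x_j=q$, with $i\ne j$ and $q\in\Q$.
A set is \emph{simple} if it is a Boolean combination of constraints $x_i\bowtie q$ and $x_i-x_j\bowtie q$ with $q\in\Q$.
A function is \emph{elementary} if it is $y\mapsto q$ or $y\mapsto y_i+q$ with $q\in\Q$.
Steps 1--7 show that compact definable sets are simple.

\medskip\noindent\textbf{Step 1.}
\emph{For a definable family $(f_y)$ of partial functions on $\R$, the orbits $x,f_y(x),f_y^2(x),\dots$ have uniformly bounded size.}

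By reusing variables, the relations $z=f_y^j(x)$ can be defined for all $j$ with the same number $k$ of variables, the same bound $K$, and the same finitely many symbols.
Encode $u\in[-K,K]$ by $\lfloor u\rfloor$ and the phase $-u$.
The fractional part of $u-v$ is $\fr{(-v)-(-u)}$.
Its integer part is determined by $\lfloor u\rfloor$, $\lfloor v\rfloor$, and the comparison of $\fr{0-(-u)}$ with $\fr{0-(-v)}$.
Hence, for each choice of integer parts, our formulas translate into formulas of one fixed structure $\mathcal M_{\Gamma\cup\Delta}$, with one more variable for the phase $0$.
Since $\equiv^{k+1}$ has finitely many classes, only finitely many relations arise.
So there are $j<j'$ with $f_y^j=f_y^{j'}$ for all $y$, which proves the claim.

Applying this to the function ``next larger element'' shows that \emph{the finite members of a definable family of subsets of $\R$ have bounded size}.

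\medskip\noindent\textbf{Step 2.}
\emph{(a) If $\{\alpha\}$ is definable, then $\alpha\in\Q$.
(b) A definable set of positive reals with finitely many elements above each $r>0$ is finite.
(c) Every compact definable $X\subseteq\R$ is simple.}

For (a), the map $x\mapsto(x+\alpha)\bmod1$ on $[0,1)$ is definable by a change of origin, so its orbits are finite.
For (b), use the function ``next smaller element''.
For (c), the lengths of the gaps of $X$, that is, of the bounded components of its complement, form a set as in (b).
So they are bounded away from zero, and there are finitely many gaps.
Each endpoint is then definable, and rational by (a).

\medskip\noindent\textbf{Step 3.}
\emph{If $X\subseteq\R^{e+1}$ is compact and definable, then its fibers $X_y\subseteq\R$ have a bounded number of components.}

The sets $\bigcup_{l\le y\le u}X_y$, with corners $l,u$ in a sufficiently large box, form a definable family of compact sets.
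For rational corners, their boundaries are finite by Step~2.
By Step~1, these sets then have at most $M$ components, for some $M$.
An arbitrary fiber $X_y$ is a decreasing intersection of such sets.
If it had more than $M$ components, then $M$ points outside it would separate it into $M+1$ nonempty parts.
These points would already lie outside one of the sets, a contradiction.

\medskip\noindent\textbf{Step 4.}
\emph{Let $X\subseteq\R\times\R^e$ be compact and definable, and let $V\subseteq\R^e$ be a box.
There are finitely many subboxes of $V$ such that each fiber $X_r$ contains one of them or is disjoint from one of them.}

We use induction on $e$, the case $e=0$ being trivial.
Write $V=W\times I$, and let $M$ bound the number of components of the sets $X_{r,y}\subseteq\R$.
Choose $2M+1$ disjoint subboxes $I_j$ of $I$.
The sets
\[P_j=\{(r,y)\mid X_{r,y}\cap I_j\ne\emptyset\},\qquad Q_j=\{(r,y)\mid I_j\subseteq X_{r,y}\}\]
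are compact and definable.
Apply the induction hypothesis to them in turn, each time inside all boxes obtained so far.
This gives finitely many subboxes of $W$ such that, for each $r$, membership in all $P_j$ and $Q_j$ is constant on one of them, say $W'$.
Take $y\in W'$.
Some $I_j$ contains no boundary point of $X_{r,y}$, so it lies inside or outside $X_{r,y}$.
Accordingly, $W'\times I_j$ lies inside or outside $X_r$.

\medskip\noindent\textbf{Step 5.}
\emph{Let $F$ be a definable function on a box $I\subseteq\R$.
(a) If $F$ is continuous and strictly monotone, then $F(x)=x+q$ with $q\in\Q$.
(b) If $F$ is semicontinuous, then it is locally elementary outside finitely many points.}

For (a), the maps $h_\varepsilon(x)=F^{-1}(F(x-\varepsilon)+\varepsilon)$ with $|\varepsilon|\le1$ form a definable family of strictly increasing partial functions.
Let $M$ bound their orbits, and fix an interior point $x$ of $I$.
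By continuity, the first $M$ iterates of $x$ exist for small $|\varepsilon|$.
If $h_\varepsilon(x)\ne x$, then together with $x$ they form a strictly monotone sequence of $M+1$ points, which is impossible.
So $F(x-\varepsilon)+\varepsilon=F(x)$ for all small $|\varepsilon|$.
Thus $F(x)-x$ is constant, and it is rational by Step~2(a).

For (b), let $F$ be upper semicontinuous; the other case is symmetric.
Let $F^-$ be its lower semicontinuous envelope, which is definable.
The function $F-F^-$ is upper semicontinuous and vanishes exactly at the continuity points of $F$, which are dense by Baire's theorem.
For rational $r>0$, the set $\{F-F^-\ge r\}$ is therefore compact, definable and nowhere dense, hence finite.
By Step~2(b), $F-F^-$ takes only finitely many values, so $F$ has finitely many discontinuities.

Consider an interval on which $F$ is continuous and not constant.
It contains rationals $a<b$ with, say, $F(a)<F(b)$; the opposite case is symmetric.
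The set
\[\{x\in[a,b]\mid F(x')<F(x)\text{ for all }x'\in[a,x)\}\]
is definable and infinite, and $F$ is strictly increasing on it.
By Step~2(c), its closure contains an interval, on which $F$ is strictly increasing by continuity.

Call a point \emph{regular} if, near it, $F$ is constant or is continuous and strictly monotone.
We have shown that the regular points are dense.
They form a definable open set, so by Step~2(c) only finitely many points are irregular.
By (a) and Step~2(a), $F$ is elementary near each regular point.

\medskip\noindent\textbf{Step 6.}
\emph{A definable semicontinuous function $F$ on a box $V\subseteq\R^e$ is elementary on some subbox.}

Again we treat upper semicontinuity, and we use induction on $e$.
The case $e=0$ is Step~2(a).
Write $V=I\times W$.
By Steps~5 and~1, there is an $M$ such that $F(\cdot,y')$ has at most $M$ irregular points for every rational $y'\in W$.
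Choose $M+1$ disjoint subboxes of $I$.
Color each rational $y'$ by one of them that contains no irregular point, together with the slope $s\in\{0,1\}$ of $F(\cdot,y')$ on it.
There are finitely many colors, so some color $(I',s)$ is dense in a subbox $W'$ of $W$.

Fix a rational $a\in I'$.
By induction, we can shrink $W'$ so that $F(a,\cdot)$ is elementary on it.
Then $F$ agrees with the affine function
\[E(y_1,y')=F(a,y')+s(y_1-a)\]
on a dense subset of $V'=I'\times W'$.
Upper semicontinuity gives $F\ge E$ on $V'$.
Hence $E$ is the lower semicontinuous envelope of $F|_{V'}$, and it is definable.
If $E$ had the form $y_1+y_i+q$, then its restriction to a rational line in direction $(1,\dots,1)$ would have slope $2$, contradicting Step~5(a).
So $E$ is elementary.

For $0\le r\le1$, let $Y_r=\{y\in V'\mid F(y)\ge E(y)+r\}$.
These sets are closed, and they are nowhere dense for $r>0$.
If $E$ is constant, then $\{(r,y)\mid y\in Y_r\}$ is compact and definable.
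If $E=y_i+q$, then the same holds after taking $y_i$ as the origin, that is, in the linear coordinates $-y_i$ and $y_j-y_i$ for $j\ne i$.
Apply Step~4 to a box inside $V'$ in these coordinates.
Every $Y_r$ with $r>0$ misses one of finitely many subboxes.
As $Y_r$ grows when $r$ decreases, one subbox is missed by all of them.
So $F=E$ on a nonempty open set.

\medskip\noindent\textbf{Step 7.}
\emph{Every compact definable set $X\subseteq\R^{e+1}$ is simple.}

We use induction on $e$, starting from Step~2(c).
Choose a box $V$ and $K\in\N$ with $X\subseteq V\times(-K,K)$.
We may add $V\times\{-K,K\}$ to $X$.
For rational $z\in[-K,K]$, the functions
\[U_z(y)=\max\,(X_y\cap[-K,z]),\qquad L_z(y)=\min\,(X_y\cap[z,K])\]
on $V$ are definable and are upper and lower semicontinuous, respectively.
By Step~6, each of them is locally elementary on a dense open set.
By Baire's theorem, there is a dense set $D$ of interior points of $V$ at which all of them are locally elementary.

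Call an interior point of $V$ \emph{good} if, for $y$ near it, the boundary of $X_y$ consists of a fixed number of points $b_1(y)<\dots<b_k(y)$ with each $b_j$ elementary.
The set of good points is open.
It is also definable.
Indeed, $k$ is bounded by Step~3, and by Steps~2(a) and~5(a), the definable function $b_j$ is locally elementary exactly where it is locally constant or locally a continuous, strictly monotone function of one coordinate.

The good points are dense.
To see this, take a nonempty open subset of $V$, and in it choose $y^*\in D$ for which $X_{y^*}$ has the largest number $g$ of gaps.
Choose rationals $z_1<\dots<z_g$, one in each gap.
For $y$ near $y^*$, the functions $U_{z_j}$ and $L_{z_j}$ are elementary, so the intervals $(U_{z_j}(y),L_{z_j}(y))$ are $g$ distinct gaps of $X_y$.
If also $y\in D$, then there are no other gaps, by the choice of $y^*$.
Since $X$ is closed and $D$ is dense, this extends to all $y$ near $y^*$.
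Thus the components of $X_y$ have elementary endpoints there.
The two endpoints of a component either coincide identically or differ outside a hyperplane, so there are good points near $y^*$.

The remaining points of $V$ form a compact, definable, nowhere dense set.
By induction it is simple, so it lies in finitely many hyperplanes.
These cut $V$ into finitely many open convex cells, and on each cell every $b_j$ is a single elementary function.
Consequently, finitely many hyperplanes of $\R^{e+1}$ contain all points $(y,z)$ with $z$ in the boundary of $X_y$.
Add the hyperplanes that bound $V\times[-K,K]$.

The intersection of $X$ with each of these hyperplanes is simple by induction, after eliminating one coordinate.
Let $C\subseteq V\times[-K,K]$ be an open cell of their arrangement.
Every vertical fiber of $C$ is an interval that lies inside or outside $X$.
So $C\setminus X$ consists of all points of $C$ above the projection of $C\setminus X$.
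This projection is open and definable, so its complement in $V$ is simple by induction.
Hence $X\cap C$ is simple, and so is $X$.

\medskip\noindent\textbf{Step 8.}
\emph{$R$ is a periodic difference constraint.}

A constructible set $X$ has the form $C_1\setminus(C_2\setminus(\cdots\setminus C_m))$ with closed sets $C_1\supseteq\dots\supseteq C_m$.
Then $\overline X\setminus X$ has this form with the $m-1$ sets $C_j\cap\overline X$ for $j\ge2$.
Since $X=\overline X\setminus(\overline X\setminus X)$, induction on $m$ and Step~7 show that definable constructible sets are simple.

Let $R$ be $(N,p)$-periodic.
The set $R\cap[0,n(N+p)]^n$ is definable and constructible, so it is a union of $d$-regions for some $d>n+1$.
Suppose that $x$ and $x'$ agree on the finitely many atoms $u\bowtie q$ and $(u\bmod p)\bowtie q$ in which $q$ is a multiple of $1/d$ in $[0,N+p]$.
Then their entries are ordered alike, and corresponding gaps of $\check x$ and $\check x'$ differ by less than $1/d$.
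So $\check x_i-\check x_j$ and $\check x_i'-\check x_j'$ differ by less than $n/d<p-1/d$.
Modulo $p$, they lie at the same point or in the same open interval of the grid of multiples of $1/d$.
By the bound on their distance, they also do so without reduction modulo $p$.
Thus $\check x$ and $\check x'$ lie in the same $d$-region, and periodicity gives $x\in R\iff x'\in R$.
\end{proof}

\subsection{An Uninterpreted Predicate}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Let $\D$ have $n$ clocks and constants at most $K$, where $K\ge1$.
Let $a_0$ be the phase of the current time and $a_i$ the phase of the last reset of clock $i$.
An \emph{abstract state} records $\ell$, the integer parts of the clocks capped at $K+1$, the circular order of $a_0,\dots,a_n$ including ties, and one bit for each ordered pair of distinct phases among them.
It satisfies $U(x_i)$ if clock $i$ has integer part $0$, $a_i\ne a_0$, and the bit of $(a_0,a_i)$ is set.

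A reset replaces $a_i$ by $a_0$.
A delay moves $a_0$ to one of the current phases, or to a new phase in an open arc between consecutive ones, and it updates the integer parts as for ordinary regions.
Pairs of surviving phases keep their bits, and pairs that involve a new phase receive arbitrary bits.
This defines a computable finite graph.
For every $U$, each run induces a path in the graph, by setting the bit of $(a,b)$ exactly when $\fr{a-b}\in U$.

Conversely, we realize a path step by step.
Whenever it needs a new phase, choose a rational one in the required arc that has not been used before.
Choose it so that the differences $\fr{a-b}$, over all ordered pairs of distinct phases used so far, remain pairwise distinct.
These requirements exclude only finitely many points of the arc.
A discarded phase never returns, so each pair receives at most one bit.
Let $U$ consist of the differences $\fr{a-b}$ of the pairs whose bit is set.
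This is a finite set of rationals under which the constructed run follows the path.
Hence the question reduces to reachability in the finite graph.
\end{proof}

\end{document}
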